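\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\par\nobreak\smallskip}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\nat}{\mathbb{N}}

\title{A Short Proof of the Incremental Small-Gain Theorem for\\ Discrete-Time Projected Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental input-to-state stability ($\delta$ISS) of a discrete-time loop with a projection-based controller can be certified by a small-gain theorem of Bertollo, van den Eijnden and Heemels. It states that the loop is $\delta$ISS if plant and controller are incrementally detectable and incrementally input-to-output stable, with gains (in maximum form) that compose to less than the identity. This paper gives a short, self-contained proof under the same hypotheses. By the triangle inequality, decay has to be shown only for two solutions with the same disturbance. For these, $n$ trips around the loop, each lasting $2n$ time steps, give the $\KL$ bound on the state as a formula. The proof needs no comparison lemma, no existence theorem for $\KL$ functions, and no separate passage from output stability to state stability. We also shorten the proof of the same authors' Demidovi\v{c}-type condition for continuous input-affine systems with finitely many smooth modes, bounded input matrices and a common contraction metric.
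\end{abstract}

\section{Introduction}

A projection-based controller uses a projection to confine its input and output to a prescribed set. The best-known example is the hybrid integrator-gain system \cite{Deenen}. A loop with such a controller is nonlinear, so stability of one solution says little about the others. The appropriate robustness notion is incremental input-to-state stability ($\delta$ISS) \cite{Angeli}, which compares any two solutions.

Bertollo, van den Eijnden and Heemels \cite{BEH} develop this analysis in discrete time. They show that a suitable projection preserves quadratic incremental stability of the controller, and they pass from the controller to the closed loop by an incremental small-gain theorem for output feedback \cite[Theorem~4.3]{BEH}. We regard this as the main theorem of \cite{BEH}: it is their general closed-loop result, and it has by far the longest proof. That proof first bounds the outputs and restarts the estimates at times $\lfloor j/2\rfloor$ and $\lfloor j/4\rfloor$. It then obtains output stability from a comparison lemma \cite[Lemma~B.1]{BEH}, and reaches the state by another time-splitting argument \cite[Proposition~2.6]{BEH}.

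This scheme goes back to Jiang, Teel and Praly \cite{JTP}; see \cite{JW,CN} for discrete-time small-gain theorems and \cite{JL} for a recent survey. The proof closest to ours is that of Ingalls and Sontag \cite{IS}, whose abstract theorem covers discrete time and incremental estimates. They iterate the loop gain over recursively chosen time windows to prove uniform attractivity. A separate proposition then supplies a $\KL$ bound on the output. Another line of work applies the small-gain condition to asymptotic gains \cite{Teel,DRW,Mir}. To arrive at a $\KL$ estimate, it needs a theorem characterizing input-to-state stability by stability and asymptotic gain properties. In all these routes, the external input is carried through the decay argument, and an auxiliary result produces the $\KL$ function.

In this paper, we prove \cite[Theorem~4.3]{BEH} at full strength, directly from the definitions. Two observations make the proof short. First, an incremental estimate allows us to change the initial state and the disturbance one at a time. A change of disturbance calls only for a uniform bound, so the disturbance drops out of the decay argument. Second, the time windows need not be adapted to the gains or to the initial states. If they all have the same length, and their number grows with that length, the resulting bound on the state is already a $\KL$ function.

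Several ingredients are inherited. Truncating the signals in a loop is classical \cite{Zames}. Proving boundedness before decay follows \cite{JTP}, and iterates of the loop gain appear in \cite{IS} and \cite[Lemma~B.1]{BEH}. The first observation is the familiar splitting into a free and a forced response, and we claim no priority for it. The contribution is the combination of this splitting with equal windows, which makes all the auxiliary results unnecessary.

Sections~\ref{sec:prelim} and~\ref{sec:problem} give the definitions and the closed-loop model. Section~\ref{sec:sg} contains the proof and compares it with the earlier ones. Section~\ref{sec:lyap}, which is independent of it, treats the other closed-loop criterion of \cite{BEH}.

\smallskip\noindent
\textbf{Notation:} We write $\nat=\{0,1,\dots\}$ and $s\vee t=\max\{s,t\}$, with maxima of functions taken pointwise. The Euclidean norm is $|\cdot|$. For a positive definite matrix $P$, we set $\|x\|_P=\sqrt{x^\top Px}$ and let $\lambda_M(P)$ be its largest eigenvalue. For a signal $z$, we set $\|z\|_\infty=\sup_{j\in\nat}|z(j)|$ and abbreviate $z(j),z(j-1)$ to $z,z^-$. The class $\K$ consists of the continuous, strictly increasing maps $\real_{\ge0}\to\real_{\ge0}$ that vanish at zero. As in \cite{BEH}, $\beta\in\KL$ means that each $\beta(\cdot,j)$ is in $\K$ and each $\beta(s,\cdot)$ is non-increasing with limit zero. The $n$-fold composition of $\gamma$ is $\gamma^n$, and $\gamma^0$ is the identity.

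\section{Preliminaries: Incremental stability and detectability}
\label{sec:prelim}

Consider a time-invariant system with input $v$, state $x$ and output $y=H(x)$, whose update is $x=F(x^-,v^-)$ or $x=F(x^-,v)$. Its solution from $x(0)=\xi$ is denoted by $x(j,\xi,v)$. Given two solutions, the prefix $\delta$ marks the difference of corresponding signals. The following notions are those of \cite[Section~2]{BEH}.

\begin{definition}
\label{def:inc}
The system is \emph{incrementally input-to-state stable} ($\delta$ISS), \emph{incrementally input-to-output stable} ($\delta$IOS), or \emph{incrementally detectable} if, for some $\beta\in\KL$ and $\gamma\in\K$, the respective inequality
\begin{align}
|\delta x(j)|&\le\beta(|\delta x(0)|,j)+\gamma(\|\delta v\|_\infty),\\
|\delta y(j)|&\le\beta(|\delta x(0)|,j)+\gamma(\|\delta v\|_\infty),\\
|\delta x(j)|&\le\beta(|\delta x(0)|,j)+\gamma(\|(\delta v,\delta y)\|_\infty)\label{eq:det}
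\end{align}
holds for all $j\in\nat$ and any two solutions with bounded inputs.
\end{definition}

We will use \eqref{eq:det} only when the supremum on its right-hand side is finite.

\section{Projected controllers and problem formulation}
\label{sec:problem}

The plant and the controller are
\begin{align}
x_p&=f_p(x_p^-,u^-,w^-), & e&=h_p(x_p),\label{eq:plant}\\
x_c&=g(x_c^-,e), & u&=h_c(x_c),\label{eq:ctrl}
\end{align}
where $w$ is the disturbance and all signals take values in Euclidean spaces. In a projected controller,
\[
g(x_c,e)=\operatorname*{arg\,min}_{z\in\mathcal S(e)}\|z-f_c(x_c,e)\|_P,
\]
where $f_c$ is the nominal update and each set $\mathcal S(e)$ is nonempty, closed and convex. We do not use this structure: $f_p,h_p,g,h_c$ may be arbitrary single-valued maps, defined everywhere.

The closed loop \eqref{eq:plant}--\eqref{eq:ctrl} has state $x=(x_p,x_c)$ and input $w$. Its solutions exist and are unique, since each step computes $x_p,e,x_c,u$ in this order. The problem is to deduce that it is $\delta$ISS from properties of the two subsystems taken separately.

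\section{Small-gain approach}
\label{sec:sg}

\subsection{Small-gain theorem}

\begin{thm}[{\cite[Theorem~4.3]{BEH}}]
\label{thm:sg}
Let the plant \eqref{eq:plant} and the controller \eqref{eq:ctrl} be incrementally detectable. Let them be $\delta$IOS, with estimates
\begin{equation}
\label{eq:ios}
\begin{aligned}
|\delta e(j)|&\le\beta_1(|\delta x_p(0)|,j)\vee\gamma_1(\|\delta u\|_\infty)\vee\gamma_w(\|\delta w\|_\infty),\\
|\delta u(j)|&\le\beta_2(|\delta x_c(0)|,j)\vee\gamma_2(\|\delta e\|_\infty)
\end{aligned}
\end{equation}
for bounded inputs, where $\beta_1,\beta_2\in\KL$ and $\gamma_1,\gamma_2,\gamma_w\in\K$. If
\begin{equation}
\label{eq:sg}
\gamma(s):=\gamma_1(\gamma_2(s))\vee\gamma_2(\gamma_1(s))<s\qquad\text{for all }s>0,
\end{equation}
then the closed loop is $\delta$ISS. That is, there are $\hat\beta\in\KL$ and $\sigma\in\K$ with
\begin{equation}
\label{eq:goal}
|x(j,\xi_1,w_1)-x(j,\xi_2,w_2)|\le\hat\beta(|\xi_1-\xi_2|,j)+\sigma(\|w_1-w_2\|_\infty)
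\end{equation}
for all $j\in\nat$, all $\xi_1,\xi_2$ and all bounded $w_1,w_2$.
\end{thm}

\begin{proof}
Let $(\beta_p,\gamma_p)$ and $(\beta_c,\gamma_c)$ be the functions in \eqref{eq:det} for the plant and the controller. Define $\beta_0,\bar\beta\in\KL$ and $\gamma_0,\rho\in\K$ by
\begin{align*}
\beta_0&:=\beta_p+\beta_c, & \bar\beta&:=\beta_1\vee\beta_2\vee(\gamma_1\circ\beta_2)\vee(\gamma_2\circ\beta_1),\\
\gamma_0(s)&:=\gamma_p(3s)+\gamma_c(2s), & \rho&:=\gamma_w\vee(\gamma_2\circ\gamma_w).
\end{align*}

\proofstep{One trip around the loop:}
Fix $J\in\nat$ and open the loop after time $J$: for $j>J$, feed zero in place of $u(j)$ to the plant, and zero in place of $e(j)$ to the controller. The outputs are still called $e$ and $u$. This leaves $x(0),\dots,x(J)$ unchanged, so it suffices to prove \eqref{eq:goal} for the modified loop, with $\hat\beta$ and $\sigma$ independent of $J$.

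Take two of its solutions with bounded disturbances, and put $r:=|\delta x(0)|$ and $d:=\|\delta w\|_\infty$. Let $X(k),E(k),U(k)$ be the suprema of $|\delta x(j)|,|\delta e(j)|,|\delta u(j)|$ over $j\ge k$, and let $Y:=E\vee U$. Both subsystems now receive bounded inputs, so $Y(0)<\infty$ by \eqref{eq:ios}. From time $k$ on, the increments fed back to the plant and the controller are at most $U(k)$ and $E(k)$, respectively. Each subsystem is time invariant, so we may apply the hypotheses from time $k$. For all $k,n\in\nat$, this gives
\begin{align}
E(k+n)&\le\beta_1(|\delta x(k)|,n)\vee\gamma_1(U(k))\vee\gamma_w(d),\label{eq:E}\\
U(k+n)&\le\beta_2(|\delta x(k)|,n)\vee\gamma_2(E(k)),\label{eq:U}\\
X(k+n)&\le\beta_0(|\delta x(k)|,n)+\gamma_0(Y(k)\vee d).\label{eq:X}
\end{align}
Write \eqref{eq:E} with $k+n$ in place of $k$ and insert \eqref{eq:U}, then do the same with the roles exchanged. Since increasing functions commute with $\vee$, we get
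\begin{equation}
\label{eq:loop}
Y(k+2n)\le\bar\beta\big(|\delta x(k)|\vee|\delta x(k+n)|,\,n\big)\vee\gamma(Y(k))\vee\rho(d).
\end{equation}

\proofstep{A uniform bound:}
Take $k=n=0$ in \eqref{eq:loop}. As $Y(0)$ is finite, \eqref{eq:sg} lets us drop the term $\gamma(Y(0))$, so $Y(0)\le\bar\beta(r,0)\vee\rho(d)$. Together with \eqref{eq:X}, this yields
\begin{equation}
\label{eq:bound}
Y(0)\le\alpha(r\vee d),\qquad X(0)\le\sigma(r\vee d),
\end{equation}
where $\alpha(s):=s\vee\bar\beta(s,0)\vee\rho(s)$ and $\sigma(s):=\beta_0(s,0)+\gamma_0(\alpha(s))$ are of class $\K$.

\proofstep{Decay for equal disturbances:}
Let $d=0$, fix $n\in\nat$, and put $c:=\bar\beta(\sigma(r),n)$. By \eqref{eq:loop} and \eqref{eq:bound}, we have $Y(k+2n)\le c\vee\gamma(Y(k))$ for every $k$. Applying this $n$ times and using $\gamma(c)\le c$, we obtain
\[
Y(2n^2)\le c\vee\gamma^n(\alpha(r)).
\]
Given $j$, choose $n=\lfloor\sqrt{j/3}\rfloor$, so that $j\ge2n^2+n$. Then \eqref{eq:X} with $k=2n^2$ gives
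\begin{equation}
\label{eq:KL}
|\delta x(j)|\le\beta_0(\sigma(r),n)+\gamma_0\Big(\bar\beta(\sigma(r),n)\vee\gamma^n(\alpha(r))\Big)=:\hat\beta(r,j).
\end{equation}
The sequence $\gamma^n(s)$ is non-increasing in $n$, and its limit is a fixed point of $\gamma$, hence zero. Thus the right-hand side of \eqref{eq:KL} is of class $\K$ in $r$, and non-increasing in $n$ with limit zero. So $\hat\beta\in\KL$.

\proofstep{From equal to arbitrary disturbances:}
By the triangle inequality, the left-hand side of \eqref{eq:goal} is at most
\[
|x(j,\xi_1,w_1)-x(j,\xi_2,w_1)|+|x(j,\xi_2,w_1)-x(j,\xi_2,w_2)|.
\]
The first pair of solutions has $d=0$, so \eqref{eq:KL} bounds the first term by $\hat\beta(|\xi_1-\xi_2|,j)$. The second pair has $r=0$, so \eqref{eq:bound} bounds the second term by $\sigma(\|w_1-w_2\|_\infty)$. Neither function depends on $J$, which proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
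Opening the loop lets us use Definition~\ref{def:inc} exactly as stated. That definition concerns bounded inputs, whereas the closed-loop signals $e$ and $u$ are not known in advance to be bounded. Moreover, \eqref{eq:det} involves the whole future of the output, and we never replace this by a finite window.
\end{remark}

The square root in \eqref{eq:KL} is chosen for simplicity, and $\hat\beta$ is not claimed to be sharp. For linear data, the formula nevertheless leads to exponential decay.

\begin{corollary}
\label{cor:lin}
Under the hypotheses of Theorem~\ref{thm:sg}, suppose that all comparison functions in \eqref{eq:ios} and in the two detectability estimates are linear in their first argument. Then there are $C,G>0$ and an integer $N\ge1$ such that any two closed-loop solutions with bounded disturbances satisfy
\[
|\delta x(j)|\le C\,2^{-\lfloor j/N\rfloor}|\delta x(0)|+G\|\delta w\|_\infty,\qquad j\in\nat.
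\]
\end{corollary}

\begin{proof}
The formulas above give $\hat\beta(r,j)=\hat\beta(1,j)r$ and $\sigma(d)=\sigma(1)d$. Choose $N\ge1$ with $\hat\beta(1,N)\le1/2$. The closed loop is time invariant, so for equal disturbances $|\delta x|$ is at least halved every $N$ steps. The last step of the preceding proof now gives the claim, with $C=\hat\beta(1,0)$ and $G=\sigma(1)$.
\end{proof}

\begin{example}[First-order projection element]
This controller \cite[Section~3]{BEH} has the scalar state and output $u$, obtained by projecting $au^-+be$ on the interval with endpoints $k_1e$ and $k_2e$. Thus $u$ is the median of these three numbers. Let $|a|<1$, $b>0$ and $\bar k:=|k_1|\vee|k_2|$. The median is $1$-Lipschitz for the maximum norm, so $|\delta u|\le(|a||\delta u^-|+b|\delta e|)\vee\bar k|\delta e|$. By induction,
\[
|\delta u(j)|\le|a|^j|\delta u(0)|+G_c\|\delta e\|_\infty,\qquad G_c:=\frac{b}{1-|a|}\vee\bar k .
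\]
This estimate implies incremental detectability. Since $s+t\le(1+1/\varepsilon)s\vee(1+\varepsilon)t$ for $s,t\ge0$ and $\varepsilon>0$, it also gives the second line of \eqref{eq:ios} with $\gamma_2(s)=(1+\varepsilon)G_cs$. Hence Theorem~\ref{thm:sg} applies to every incrementally detectable plant that satisfies the first line of \eqref{eq:ios} with $\gamma_1(s)=G_ps$ and $G_pG_c<1$.
\end{example}

\subsection{Comparison with earlier proofs}

The table shows how the two closest proofs handle the steps that were removed or shortened above. The result of \cite{IS} is more general in other respects, since it allows continuous time, offsets and non-incremental estimates. Our last step relies on the incremental setting.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{2.3cm}|p{4cm}|p{3.9cm}|p{3cm}}
 & Proof in \cite{BEH} & Route through \cite{IS} & This paper\\ \hline
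Restart times & $\lfloor j/2\rfloor$, $\lfloor j/4\rfloor$, and two sequences (Lemma~B.1) & $t/2$ (Corollary~4.5) and recursively chosen windows (Theorem~1) & multiples of $n$\\
Disturbance in the decay step & carried throughout & carried throughout & absent\\
$\KL$ function & existence inferred from uniform convergence (Lemma~B.1) & existence from a separate result (Proposition~2.6) & formula \eqref{eq:KL}\\
From output to state & further time splitting (Proposition~2.6) & must be added, as the conclusion concerns the output & contained in \eqref{eq:KL}
\end{tabular}
\end{center}

\section{Closed-loop $\delta$ISS Lyapunov function approach}
\label{sec:lyap}

The second closed-loop criterion of \cite{BEH} concerns systems $x=F(x^-,w^-)$ with
\begin{equation}
\label{eq:pw}
F(x,w)=F_i(x,w):=f_i(x)+g_i(x)w\qquad\text{for all }(x,w)\in\Omega_i,\quad i=1,\dots,q.
\end{equation}
The closed sets $\Omega_i$ cover the $(x,w)$-space, each $F_i$ is $\mathcal C^1$ on a neighborhood of $\Omega_i$, and the modes agree on overlaps. The proof in \cite{BEH} treats one mode first and then cuts a segment into finitely many pieces, each within one mode. That such a subdivision exists is a hypothesis there \cite[Assumption~5.1]{BEH}. A local argument merges the two steps and avoids this hypothesis. It is a version of the known principle that a continuous selection of finitely many maps inherits their Lipschitz bound \cite{Hager,Scholtes}.

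\begin{thm}[{\cite[Theorem~5.2]{BEH}, without Assumption~5.1}]
Let $Q$ be positive definite, $\mu\in(0,1)$ and $M_g>0$. Suppose that, for each $i$ and each $(x,w)\in\Omega_i$,
\[
\partial_xF_i(x,w)^\top Q\,\partial_xF_i(x,w)\preceq\mu^2Q,\qquad\|g_i(x)\|\le M_g .
\]
Then system \eqref{eq:pw} is $\delta$ISS.
\end{thm}

\begin{proof}
Fix two points $(x_1,w_1),(x_2,w_2)$, and let $p(t)$, $t\in[0,1]$, be the affine parametrization of the segment between them. Put $\phi:=F\circ p$, $c:=\sqrt{\lambda_M(Q)}M_g$ and $L:=\mu\|x_1-x_2\|_Q+c|w_1-w_2|$. The hypotheses give $\|(F_i\circ p)'(t)\|_Q\le L$ whenever $p(t)\in\Omega_i$.

Fix $t$. The sets $\Omega_i$ are closed and finitely many, so for $s$ near $t$ the point $p(s)$ lies in some $\Omega_i$ that also contains $p(t)$. Therefore
\[
\|\phi(s)-\phi(t)\|_Q\le(L+o(1))|s-t|\qquad\text{as }s\to t .
\]
In particular, $\phi$ is continuous. For $\varepsilon>0$, the set of $t\in[0,1]$ with $\|\phi(t)-\phi(0)\|_Q\le(L+\varepsilon)t$ is closed and contains $0$. By the displayed estimate, its maximum cannot be less than $1$. Letting $\varepsilon\to0$ gives $\|F(x_1,w_1)-F(x_2,w_2)\|_Q\le L$. Iterating along two solutions, we obtain
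\[
\|\delta x(j)\|_Q\le\mu^j\|\delta x(0)\|_Q+\frac{c}{1-\mu}\|\delta w\|_\infty ,
\]
which is $\delta$ISS by equivalence of norms.
\end{proof}

\section{Conclusions}

The incremental small-gain theorem of \cite{BEH} follows from using the loop inequality \eqref{eq:loop} twice. With no waiting time, it gives a uniform bound, which accounts for a change of disturbance. With $n$ windows of length $2n$, it gives decay, which accounts for a change of initial state. The triangle inequality combines the two, and both comparison functions of the closed loop are explicit in those of the plant and the controller.

\end{document}
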